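# What Guidance Steps Can Buy: The Exact Accuracy Range of Energy-Guided Test-Time Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy-Guided Test-Time Scaling (ETS) decodes in $I$ guidance steps, each of which scores $M$ candidate blocks with $K$ rollouts apiece. For a fixed 0/1 reward, we determine exactly which accuracies ETS can have, over all reference models and all $I$, for every $M$, $K$ and regularization strength. The best case is the AND of independent tokens and the worst case is their OR. It follows that unlimited guidance is worth at most a constant factor in samples: on every prompt, ETS is no more accurate than Best-of-$\lceil e^{\gamma}MK\rceil$, and the constant $e^{\gamma}\approx1.781$ is optimal. Guidance can also slow the decay of the error from exponential in $M$ to order $1/M$, whatever $K$ is. A better selection rule does not remove the ceiling. Any rule that judges sampled blocks by the rewards of $N$ rollouts per step, in expectation, multiplies the base accuracy by at most $eN$. The constant $e$ is again optimal.

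## 1. Introduction

Guiding a language model during generation appears much stronger than filtering its finished answers. Best-of-$M$ makes one choice among $M$ options, whereas $I$ successive choices range over $M^I$ combinations. ETS (Li et al., 2026a) makes these choices without training, by estimating the energy of each candidate block from rollouts. Its authors recover Best-of-$M$ at $I=1$ and prove a total variation bound that grows with $I$. They remark that this bound does not settle whether a larger $I$ is better.

Both the majority-vote reward of ETS and the verifier that it imitates take only the values 0 and 1. This suggests a question: *with a binary reward and a fixed effort per step, how much accuracy can more guidance steps buy, and how much can they lose?*

We answer it exactly for a fixed reward. Let $h$ be the accuracy of the reference model. Counting rollouts shows that ETS has accuracy at most $IMKh$, which leaves room for a gain linear in $I$. Theorem 1 gives the true supremum and infimum, and replaces the factor $I$ by $e^{\gamma}$, where $\gamma$ is Euler's constant. We also compute the accuracy on instances whose outcome is decided gradually. On hard prompts of this kind, the gain over Best-of-$M$ tends to the reciprocal of Rényi's parking constant.

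We then allow arbitrary selection rules, with adaptive allocation of rollouts and memory of earlier steps. Theorem 2 gives the exact ceiling for this class, which is also independent of $I$. The binary reward is essential: with three reward values, ETS can achieve a gain exponential in $I$.

## 2. Related Work

**Guided decoding.** Blockwise selection with a learned scorer appears in Mudgal et al. (2024). Beirami et al. (2024) bound its KL divergence from the reference model by a quantity that grows with the number of blocks. Rohatgi et al. (2025), Zhu and Lu (2026) and Golowich et al. (2026) analyze sampling with approximate value functions. The last of these finds that its sampling criteria need not predict accuracy, and asks for a theory that does. We give one for rollout guidance.

**Comparisons with Best-of-N.** Li, Qian and Mou (2026b) prove a polynomial gain in samples from rollout-based search when rewards are Gaussian. He et al. (2026) obtain an exponential gain for beam search when the likelihood identifies good prefixes. In the other direction, Zhu and Lu (2026) bound the *total* number of queries from below on hard instances without intermediate rewards. Our ceilings concern the budget of a *single step* and hold on every instance.

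**Rollout algorithms and proof techniques.** Choosing actions by simulation goes back to Tesauro and Galperin (1996) and Bertsekas et al. (1997). One guidance step is a selection problem in a Bernoulli bandit with infinitely many arms (Berry et al., 1997). Our proofs use the excessive-function method of Dubins and Savage (1965), a sign-change comparison in the style of Karlin and Novikoff (1963), and the correlation inequality of Harris (1960). To our knowledge, the extremal curves and both constants are new.

## 3. Background

**Instances.** Fix a prompt. The states of the reference model at the guidance times form a finite Markov chain $X_0,\dots,X_I$, which we index forward in time. The start $X_0$ is deterministic and $X_I$ is the finished response. This covers both autoregressive and diffusion language models.

An *instance* is such a chain together with a reward $r(X_I)\in\{0,1\}$. The *value* of a state is $v(x)=\mathbb P_{\rm ref}(r=1\mid x)$, and the *base accuracy* is $h=v(X_0)\in(0,1)$. At a state of value $u$, we write $\mu$ for the law of the next value under the reference model. Its mean is $u$. The *accuracy* $\mathrm{Acc}$ of a decoder is the probability that its output has reward 1.

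**ETS.** Let $M\ge2$, $K\ge1$ and $w=e^{1/\lambda}$, where $\lambda$ is the KL coefficient. At each step, Algorithm 1 of Li et al. (2026a) draws $M$ independent next states and completes each of them $K$ times. If $S_j$ completions of candidate $j$ have reward 1, it selects $j$ with probability proportional to the energy estimate
$$\widehat{\mathcal E}_j=1+(w-1)S_j/K .$$
By $\lambda=0$ we mean the limit $w\to\infty$. Selection is then proportional to $S_j$, and uniform if every $S_j$ is zero. We write $\hat y$ for the value of the selected candidate.

**Three examples.** Each example emits $I$ independent bits, one per step.

- $\mathrm{AND}_I$: each bit is 1 with probability $h^{1/I}$, and $r=1$ if all bits are 1. One mistake is fatal.
- $\mathrm{OR}_I$: each bit is 0 with probability $(1-h)^{1/I}$, and $r=1$ if some bit is 1. One good idea is enough.
- $\mathrm{THR}_I$: the bits are fair, and $r=1$ if their sum is at least $I/2+c\sqrt I$. We choose $c$ so that the base accuracy tends to $h$.

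## 4. The Accuracy Range of ETS

We first bound the effect of one guidance step. We then solve the extremal problem and compare the answer with Best-of-N. All proofs are in Appendix A.

### 4.1 One Guidance Step

Each candidate competes against $d=K(M-1)$ rollouts. With $B\sim\mathrm{Bin}(d,u)$, define
$$g(k)=\frac{MK}{MK+(w-1)k},\qquad \alpha(u)=\mathbb E\,g(B),\qquad \beta(u)=w\,\mathbb E\,g(B+K).$$
Suppose that all rivals of a candidate have value $u$. Then it is selected with probability $\alpha(u)/M$ if its own value is 0, and $\beta(u)/M$ if its own value is 1. Since $\alpha$ is a polynomial with $\alpha(0)=1$, the functions
$$b(u)=\frac{1-\alpha(u)}{u},\qquad F(y)=\exp\Big(-\int_y^1 b(u)\,du\Big)$$
are smooth on $[0,1]$.

**Proposition 1.** *Let $0<w<\infty$.*

*(a) At any state of value $u$, and for every nondecreasing $V:[0,1]\to\mathbb R$,*
$$\mathbb E\,V(\hat y)\le\int\big(1+b(u)(y-u)\big)V(y)\,\mu(dy).$$

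*(b) The function $F$ is convex.*

Part (a) replaces the nonlinear resampling step by a linear tilt that depends only on $u$. That tilt is the tangent to $F/F(u)$ at $u$, so part (b) lets the bounds from successive steps telescope. We allow $w<1$ because the lower bound will come from exchanging success and failure.

### 4.2 The Exact Range

**Theorem 1.** *For $M\ge2$, $K\ge1$ and $\lambda\ge0$, define*
$$U(h)=\exp\Big(-\int_h^1\frac{\alpha(u)}{u}\,du\Big),\qquad L(h)=1-\exp\Big(-\int_0^h\frac{\beta(u)}{1-u}\,du\Big).$$
*For every $I$ and every instance with base accuracy $h$, ETS satisfies*
$$L(h)\le \mathrm{Acc}\le U(h).$$
*As $I\to\infty$, its accuracy tends to $U(h)$ on $\mathrm{AND}_I$ and to $L(h)$ on $\mathrm{OR}_I$. Every number strictly between $L(h)$ and $U(h)$ is its accuracy on some instance with base accuracy $h$.*

The theorem needs no assumption on coverage, block length or the error of the energy estimates.

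### 4.3 Comparison with Best-of-N

Best-of-$n$ with the same reward has accuracy $1-(1-h)^n$. Write $H_d=\sum_{j=1}^d1/j$.

**Corollary 1 (largest gain).** *Let $n=e^{H_d}$, so that $n\le e^{\gamma}(d+1)\le e^\gamma MK$. For every instance, every $I$ and every $\lambda\ge0$,*
$$\mathrm{Acc}\le h\exp\Big(\sum_{j=1}^d\frac{(1-h)^j}{j}\Big)\le1-(1-h)^{n}.$$
*No smaller real exponent $n$ gives a valid bound on $\mathrm{Acc}$.*

For $K=1$ we have $n/M\to e^\gamma$, so the constant cannot be lowered.

**Corollary 2 (largest loss).** *At $\lambda=0$, the worst-case error satisfies, for every $K$,*
$$\frac{(1-h)\big(1-(1-h)^M\big)}{e^{\gamma}Mh}\le1-L(h)\le\frac{1-h}{1-h+Mh}.$$
*For every $\lambda\ge0$, at fixed $M$, the floor $L$ is nonincreasing in $K$ and the ceiling $U$ is nondecreasing in $K$. At fixed $MK$, both are largest when $K=1$.*

For example, take $h=1/2$ and $M=15$. With one step, the error is $2^{-15}$. With many steps, the worst-case error lies between $3.7\%$ and $6.25\%$, however large $K$ is. The last claim of the corollary agrees with the finding of Li et al. (2026a) that increasing $M$ is more useful than increasing $K$.

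### 4.4 Gradual Instances

In both extremal examples, a single token can decide the outcome. When the value moves by small amounts, the accuracy is determined by $h$ alone.

**Proposition 2.** *Let $K=1$ and $\lambda=0$, and set*
$$R(h)=\frac{\int_0^hF(u)^{-2}\,du}{\int_0^1F(u)^{-2}\,du},\qquad \kappa=\mathbb E_{\rm ref}\sum_{i=1}^I|v(X_i)-v(X_{i-1})|^3 .$$
*Then $|\mathrm{Acc}-R(h)|\le C_M\kappa$, where $C_M$ depends only on $M$. In particular, the accuracy on $\mathrm{THR}_I$ tends to $R(h)$. If $M\to\infty$ and $Mh\to x\in(0,\infty)$, then*
$$U(h)\to e^{-E_1(x)},\qquad R(h)\to\frac1{C_{\rm R}}\int_0^xe^{-2\,\mathrm{Ein}(s)}ds,\qquad L(h)\to1-e^{-\mathrm{Ein}(x)} .$$

Here $E_1(x)=\int_x^\infty e^{-s}\frac{ds}s$ and $\mathrm{Ein}(x)=\int_0^x(1-e^{-s})\frac{ds}s=E_1(x)+\log x+\gamma$. The normalizer
$$C_{\rm R}=\int_0^\infty e^{-2\,\mathrm{Ein}(s)}ds=0.7475\ldots$$
is the parking constant of Rényi (1958). The limiting curves have the following asymptotics.

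| Decoder and instance | Accuracy as $x\to0$ | Error as $x\to\infty$ |
|---|---|---|
| Best-of-$M$, any instance | $x$ | $e^{-x}$ |
| ETS on AND | $e^{\gamma}x\approx1.78x$ | $e^{-x}/x$ |
| ETS on THR | $x/C_{\rm R}\approx1.34x$ | $e^{-2\gamma}/(C_{\rm R}x)\approx0.42/x$ |
| ETS on OR | $x$ | $e^{-\gamma}/x\approx0.56/x$ |

Thus the polynomial error is not confined to one bad example. On all sufficiently gradual instances, guidance helps by about a third on hard prompts and loses the exponential rate on easy ones.

**Remark 1 (majority vote).** Our results concern a fixed reward, such as a verifier or agreement with a vote taken before decoding. The main experiments of Li et al. (2026a) update the vote during decoding. Fix an answer with reference probability $h$, and let $\delta$ be the probability that the running vote ever differs from it. Until that happens, the run coincides with one that always rewards this answer. Hence the answer is output with probability in $[L(h)-\delta,\,U(h)+\delta]$. We claim nothing further about unstable votes.

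## 5. General Selection Rules

ETS allocates rollouts evenly and selects at random. In this section we bound what can be gained by changing either choice.

### 5.1 The Exact Ceiling

At each step, a *rollout rule* receives an infinite sequence of independent candidates from the reference model. It repeatedly names a candidate and observes the reward of a fresh rollout from it. After finitely many such probes it commits to one candidate, which need not have been probed. At the last step, a probe simply evaluates the reward.

The rule may use randomization, the reference model, the current state and all earlier steps. It learns about the new candidates only through the observed rewards. It has *budget* $N\ge1$ if each step uses at most $N$ probes in expectation, conditionally on the past. ETS has budget $MK$. Greedy selection, successive halving and confidence-bound allocation over sampled candidates are also rollout rules.

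**Proposition 3.** *For a rollout rule of budget $N$, at any state of value $u$, and for every nondecreasing $V$,*
$$\mathbb E\,V(\hat y)\le\int\big(1+N(y-u)\big)V(y)\,\mu(dy).$$

**Theorem 2.** *The supremum of the accuracy over all $I$, all instances with base accuracy $h$ and all rollout rules of budget $N$ is*
$$U^*(h)=\begin{cases}Nh\,e^{1-Nh},&Nh\le1,\\ 1,&Nh\ge1.\end{cases}$$
*In particular $\mathrm{Acc}\le eNh$, and the constant $e$ is optimal.*

Reaching accuracy $p$ therefore requires a per-step budget of at least $p/(eh)$, however many steps are used. With the same budget, as $h\to0$ and then $N\to\infty$, the best rule raises the ceiling of ETS with $K=1$ and $\lambda=0$ by only the factor $e^{1-\gamma}\approx1.53$.

### 5.2 What Escapes the Ceiling

A single level of partial credit changes the answer.

**Proposition 4.** *Let $M=K=2$ and $\lambda=0$. For every $I$ there are instances with rewards in $\{0,1,2\}$ on which ETS multiplies the probability of reward 2 by a factor arbitrarily close to $2\,(7/6)^{I-1}$.*

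Theorem 2 also does not apply to methods that inspect the text or likelihood of new candidates or their rollouts, such as ETS-IS and decoding with a process reward model. Nor does it cover methods that retain several prefixes or follow a stored successful rollout. The last option is the fortified rollout of Bertsekas et al. (1997). If only the final token affects the reward, it achieves accuracy at least $1-(1-h)^{(I-1)MK}$ using the rollouts that ETS draws and discards.

## 6. Numerical Consequences

We run no new experiments. The table evaluates Corollary 1 on every configuration of ETS without importance sampling in the main results of Li et al. (2026a). The cost is their token count $M(1+(I-1)K/2)$, in units of one full response.

| $(M,K,I)$ | Token cost of ETS | Sufficient Best-of-N samples, $\lceil e^{H_d}\rceil$ |
|---|---|---|
| (10, 1, 4) | 25 | 17 |
| (15, 1, 4) | 37.5 | 26 |
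| (5, 3, 8) | 57.5 | 23 |
| (15, 3, 4) | 82.5 | 76 |
| (10, 3, 8) | 115 | 49 |
| (15, 3, 8) | 172.5 | 76 |
| (20, 3, 8) | 230 | 103 |
| (10, 10, 8) | 360 | 162 |

In each row, Best-of-N has the smaller token cost and is at least as likely to earn reward 1. This holds for every model, every prompt and every fixed binary reward.

## 7. Conclusion

For a fixed binary reward, the accuracy of ETS ranges between two explicit curves that do not depend on the number of guidance steps. Additional steps are worth at most a factor $e^\gamma$ in samples, and they can turn an exponentially small error into a polynomial one. For arbitrary rollout rules with an expected budget, the constant is $e$. If the budget must hold surely, our results place the asymptotic constant in $[e^\gamma,e]$, and we leave its value open.

## References

- Beirami, A., et al. Theoretical guarantees on the best-of-n alignment policy. arXiv:2401.01879, 2024.
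- Berry, D., Chen, R., Zame, A., Heath, D., and Shepp, L. Bandit problems with infinitely many arms. *Annals of Statistics*, 1997.
- Bertsekas, D., Tsitsiklis, J., and Wu, C. Rollout algorithms for combinatorial optimization. *Journal of Heuristics*, 1997.
- Dubins, L., and Savage, L. *How to Gamble If You Must.* McGraw-Hill, 1965.
- Golowich, N., et al. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.
- Harris, T. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960.
- He, Q., Huang, Y., Cheng, Y., Chen, Y., and Liang, Y. Provable test-time scaling for beam search in LLM reasoning. arXiv:2609.38672, 2026.
- Karlin, S., and Novikoff, A. Generalized convex inequalities. *Pacific Journal of Mathematics*, 1963.
- Li, X., Zhang, J., Yi, M., Li, Y., Wang, L., Wang, Y., and Fan, J. ETS: Energy-guided test-time scaling for training-free RL alignment. arXiv:2601.21484, 2026a.
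- Li, M., Qian, J., and Mou, W. Predicting and improving test-time scaling laws via reward tail-guided search. arXiv:2602.01485, 2026b.
- Mudgal, S., et al. Controlled decoding from language models. *ICML*, 2024.
- Rényi, A. On a one-dimensional problem concerning random space-filling. *Publ. Math. Inst. Hungar. Acad. Sci.*, 1958.
- Rohatgi, D., et al. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.
- Tesauro, G., and Galperin, G. On-line policy improvement using Monte-Carlo search. *NIPS*, 1996.
- Zhu, Y., and Lu, Y. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381, 2026.

## Appendix A. Proofs

### A.1 Proof of the One-Step Bound

*Proof of Proposition 1(a).* We use the fact that $y\mapsto\mathbb E f(\mathrm{Bin}(K,y))$ is convex when $f$ is convex, and concave when $f$ is concave. Indeed, its second derivative is $K(K-1)$ times an average of second differences of $f$.

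By symmetry among the candidates, $\hat y$ has law $\varphi(y)\mu(dy)$, where
$$\varphi(y)=M\,\mathbb E\,\frac{K+(w-1)S}{[K+(w-1)S]+[d+(w-1)T]} .$$
Here $S\sim\mathrm{Bin}(K,y)$ is independent of $T=S_2+\dots+S_M$. Both brackets are positive for every $w>0$. For fixed $T$, the fraction is therefore concave in $S\in[0,K]$. Hence $\varphi$ is concave on $[0,1]$.

Next, $\varphi(0)=\mathbb E\,g(T)$, and $g$ is convex on $[0,d]$. Each $S_j$ is $\mathrm{Bin}(K,y_j)$ for an independent $y_j$ of mean $u$. By Jensen's inequality, replacing the $y_j$ by $u$ one at a time can only lower $\mathbb E\,g(T)$. Thus $\varphi(0)\ge\alpha(u)$.

Put $\ell(y)=1+b(u)(y-u)$. Then $\ell(0)=\alpha(u)$ and $\int\ell\,d\mu=1=\int\varphi\,d\mu$. The function $\varphi-\ell$ is concave and is nonnegative at 0, so the set where it is nonnegative is an interval $[0,y^*]$. For nondecreasing $V$, this gives
$$\int(\varphi-\ell)V\,d\mu=\int(\varphi-\ell)\big(V-V(y^*)\big)\,d\mu\le0.\qquad\square$$

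*Proof of Proposition 1(b).* Let $0<u<1$ and $\theta=(w-1)/(MK)$, so that $g(k)=1/(1+\theta k)$. Take $B'\sim\mathrm{Bin}(d-1,u)$ and set $g_0=g(B')$ and $g_1=g(B'+1)$. Using $g_1-g_0=-\theta g_0g_1$ and $1-g(k)=\theta kg(k)$, we obtain
$$\alpha=(1-u)\mathbb Eg_0+u\,\mathbb Eg_1,\qquad \alpha'=-d\theta\,\mathbb E[g_0g_1],\qquad 1-\alpha=d\theta u\,\mathbb Eg_1 .$$
Consequently
$$\frac{F''}{F}=b'+b^2=\frac{-u\alpha'-\alpha(1-\alpha)}{u^2}=\frac{d\theta}{u}\Big(\mathbb E[g_0g_1]-\alpha\,\mathbb Eg_1\Big).\tag{1}$$

Suppose that $w\ge1$. Then $g_0$ and $g_1$ are both nonincreasing in $B'$, so they are nonnegatively correlated. Also $g_1\le g_0$, so $\alpha\le\mathbb Eg_0$. Hence $\mathbb E[g_0g_1]\ge\mathbb Eg_0\,\mathbb Eg_1\ge\alpha\,\mathbb Eg_1$, and (1) is nonnegative.

Suppose that $w<1$. Put $A=-1/\theta>MK$ and $a=A-d>K\ge1$. Let $J=d-B$ and $J'=d-1-B'$, which are binomial with success probability $1-u$. Then
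$$g_0=\frac A{a+J'+1},\qquad g_1=\frac A{a+J'},\qquad \alpha=\mathbb E\frac A{a+J}.$$
Lemma 1 gives $\mathbb E[g_0g_1]\le\alpha\,\mathbb Eg_1$. Since $\theta<0$, (1) is again nonnegative. $\square$

**Lemma 1.** *Let $a\ge1$, $0<p<1$, $J\sim\mathrm{Bin}(d,p)$ and $J'\sim\mathrm{Bin}(d-1,p)$. Then*
$$\mathbb E\frac1{(a+J')(a+J'+1)}\le\mathbb E\frac1{a+J}\;\mathbb E\frac1{a+J'} .$$

*Proof.* Put $G(s)=(1-s)^{a-1}(1-ps)^{d-1}=\mathbb E(1-s)^{a-1+J'}$. From left to right, the three expectations equal
$$\int_0^1sG(s)\,ds,\qquad\int_0^1(1-ps)G(s)\,ds,\qquad\int_0^1G(s)\,ds .$$
The first is $\int_0^1\int_s^1G(z)\,dz\,ds$. In the inner integral substitute $z=s+(1-ps)t$, so that $t$ ranges over a subinterval of $[0,1]$. We have
$$1-pz=(1-ps)(1-pt),\qquad 0\le1-z=1-s-t+pst\le(1-s)(1-t).$$
Thus $G(z)\le G(s)G(t)$, and so $\int_s^1G(z)\,dz\le(1-ps)G(s)\int_0^1G(t)\,dt$. Integrating over $s$ proves the claim. $\square$

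### A.2 Proof of the Exact Range

*Proof of Theorem 1.*

**Upper bound.** Let $0<w<\infty$. We have $U(y)=y/F(y)$, which extends continuously to $U(0)=0$. Also $U(1)=1$, and $U$ is nondecreasing because $\alpha\ge0$. Since $b=F'/F$, Proposition 1 and Lemma 2 below give $\mathbb E\,U(\hat y)\le U(u)$ at every state of value $u$. So $U(v(X_i))$ is a supermartingale under ETS, and
$$\mathrm{Acc}=\mathbb E\,U(v(X_I))\le U(h).$$

**Lower bound.** Replacing $(r,w)$ by $(1-r,1/w)$ divides all energy estimates by $w$, which leaves ETS unchanged. Write $\alpha_{1/w}$ for $\alpha$ at the new parameter. The upper bound gives
$$1-\mathrm{Acc}\le\exp\Big(-\int_0^h\frac{\alpha_{1/w}(1-u)}{1-u}\,du\Big).$$
The right side equals $1-L(h)$, because for $B\sim\mathrm{Bin}(d,u)$,
$$\alpha_{1/w}(1-u)=\mathbb E\frac{MK}{MK+(w^{-1}-1)(d-B)}=\mathbb E\frac{wMK}{MK+(w-1)(B+K)}=\beta(u).$$
For a fixed instance, the accuracy converges as $w\to\infty$ to its value at $\lambda=0$. Since $0\le\alpha,\beta\le M$, both bounds pass to this limit.

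**Sharpness.** This step holds for all $w\in[0,\infty]$, with the endpoints understood as limits. In $\mathrm{AND}_I$, call a state *live* if all its bits are 1. Put $\rho=h^{1/I}$ and $u_i=h^{1-i/I}$. At step $i$ from the live state, each candidate is live, with value $u_i$, with probability $\rho$. Otherwise it has value 0.

ETS selects a candidate of value 0 with probability $(1-\rho)\,\mathbb E\,g(T)$. All $M-1$ rivals are live with probability $1-O(1/I)$, and conditionally on this event $T\sim\mathrm{Bin}(d,u_i)$. As $0\le g\le M$ on $[0,d]$, we get $\mathbb E\,g(T)=\alpha(u_i)+O(1/I)$ uniformly in $i$. By Lemma 3 below, the accuracy tends to $U(h)$. Complementing the bits and the reward turns $\mathrm{OR}_I$ into $\mathrm{AND}_I$ with parameters $1-h$ and $1/w$. So the accuracy on $\mathrm{OR}_I$ tends to $L(h)$.

**Intermediate values.** Prepend a token that chooses $\mathrm{AND}_I$ with probability $p$ and $\mathrm{OR}_I$ otherwise. Both choices have value $h$, so ETS does not change the law of this token. The resulting accuracy is the corresponding mixture of the two accuracies. Take $I$ large and vary $p$. $\square$

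**Lemma 2.** *Let $\Phi>0$ be convex and differentiable on $[0,1]$, and let $V(y)=y/\Phi(y)$. If $\mu$ has mean $u$, then*
$$\int\Big(1+\frac{\Phi'(u)}{\Phi(u)}(y-u)\Big)V(y)\,\mu(dy)\le V(u).$$

*Proof.* By convexity the bracket is at most $\Phi(y)/\Phi(u)$. Since $V\ge0$, the integral is at most $\int y\,\mu(dy)/\Phi(u)=V(u)$. $\square$

**Lemma 3.** *Let $f$ be Lipschitz on $[h,1]$. Suppose that on $\mathrm{AND}_I$ a decoder that is still live leaves the live states at step $i$ with probability $(1-\rho)(f(u_i)+O(1/I))$, uniformly in $i$. Then its accuracy tends to $\exp(-\int_h^1f(u)\,du/u)$.*

*Proof.* The accuracy is the product of the $I$ survival probabilities, and $1-\rho=I^{-1}\log(1/h)+O(I^{-2})$. Hence
$$\log\mathrm{Acc}=-\frac{\log(1/h)}I\sum_{i=1}^If(h^{1-i/I})+O(1/I).$$
This is a Riemann sum, and the substitution $u=h^{1-s}$ identifies its limit. $\square$

### A.3 Proof of the Comparison with Best-of-N

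*Proof of Corollary 1.* The sequence $H_d-\log(d+1)$ increases to $\gamma$, which gives the bounds on $n$. We have $\alpha(u)\ge\mathbb P(B=0)=(1-u)^d$, with equality at $\lambda=0$. So $U$ is largest at $\lambda=0$, where
$$b(u)=\sum_{j=0}^{d-1}(1-u)^j,\qquad U(h)=h\exp\Big(\sum_{j=1}^d\frac{(1-h)^j}j\Big).$$
This proves the first inequality.

For the second, the identity $U'(h)=(1-h)^dU(h)/h$ gives
$$1-U(1-z)=\int_0^zf(s)\,ds,\qquad f(s)=s^d\exp\Big(\sum_{j=1}^d\frac{s^j}j\Big).$$
Let $D(z)=1-U(1-z)-z^n$, so that $D(0)=D(1)=0$. With $t=\log s$,
$$\log\frac{f(s)}{ns^{n-1}}=(d+1-n)t+\sum_{j=1}^d\frac{e^{jt}-1}j .$$
This is convex in $t$ and vanishes at $t=0$. Hence the set of $s\in(0,1]$ with $D'(s)\le0$ is an interval ending at 1. So $D$ first increases and then decreases, and therefore $D\ge0$. Take $z=1-h$.

Finally, $U(h)/h\to n$ as $h\to0$. Since $U$ is the exact supremum, no smaller exponent works. $\square$

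*Proof of Corollary 2.* For the monotonicity claims we may take $1<w<\infty$, since $\lambda=0$ follows by a limit. Write
$$\alpha(u)=\mathbb E\frac M{M+(w-1)B/K},\qquad\beta(u)=\mathbb E\frac{Mw}{M+(w-1)(1+B/K)} .$$
Both are expectations of convex functions of $B/K$, which is the mean of $K$ independent $\mathrm{Bin}(M-1,u)$ variables. A mean of $K+1$ terms is the average of its leave-one-out means. By Jensen's inequality, $\alpha$ and $\beta$ are therefore nonincreasing in $K$ at fixed $M$. This gives the stated monotonicity of $U$ and $L$.

At fixed $MK$, the function $g$ is fixed and decreasing. The variable $B\sim\mathrm{Bin}(MK-K,u)$ decreases stochastically in $K$, while $B+K$ increases stochastically. So $K=1$ minimizes $\alpha$ and maximizes $\beta$.

Now let $\lambda=0$, so that $\beta(u)=M\,\mathbb E[1/(1+B/K)]$. Jensen's inequality gives $\beta(u)\ge M/(1+(M-1)u)$, and integrating gives the upper bound on $1-L$.

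For the lower bound, monotonicity lets us take $K=1$. Then $\beta(u)=(1-(1-u)^M)/u=1+(1-u)b(u)$, so
$$1-L(h)=(1-h)\frac{F(0)}{F(h)}=(1-h)\,e^{-H_{M-1}}\frac{U(h)}h.\tag{2}$$
Theorem 1 at $I=1$ gives $U(h)\ge1-(1-h)^M$. Together with $e^{H_{M-1}}\le e^\gamma M$, this proves the bound. $\square$

### A.4 Proof of the Gradual Limit

*Proof of Proposition 2.* When $K=1$, the density $\varphi$ of Appendix A.1 is affine, and $T\sim\mathrm{Bin}(M-1,u)$. Thus $\varphi(0)=\alpha(u)$ and $\varphi(u)=1$, so $\varphi=\ell$ on the support of $\mu$. The function $F$ remains convex at $\lambda=0$, being a limit of convex functions. Therefore $0\le\ell(y)\le F(y)/F(u)$. Multiplying along a path shows that the probability of any partial path under ETS is at most $1/F(0)$ times its reference probability.

Since $R'$ is proportional to $F^{-2}$, we have $(\ell R)''(u)=R''(u)+2b(u)R'(u)=0$. Expand $\ell R$ about $u$. The linear term has mean zero under $\mu$, and the third derivative is bounded in terms of $M$. Hence
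$$|\mathbb E\,R(\hat y)-R(u)|\le C'_M\int|y-u|^3\mu(dy).$$
Sum over the steps and change measure to the reference model. As $R(0)=0$ and $R(1)=1$, this gives $|\mathrm{Acc}-R(h)|\le C'_M\kappa/F(0)$.

In $\mathrm{THR}_I$, the absolute increment $\Delta_i=|v(X_i)-v(X_{i-1})|$ is half a point probability of $\mathrm{Bin}(I-i,\frac12)$. So $\Delta_i=O((I-i+1)^{-1/2})$ surely. Its reference mean is half a point probability of $\mathrm{Bin}(I-1,\frac12)$, which is $O(I^{-1/2})$. It follows that $\kappa=O(I^{-1/2}\log I)$, which tends to zero.

For the limits in $M$, substitute $u=s/M$. Dominated convergence gives
$$\int_h^1\frac{(1-u)^{M-1}}u\,du\to E_1(x),\qquad \frac{F(s/M)}{F(0)}\to e^{\mathrm{Ein}(s)},$$
the latter locally uniformly in $s$. The first limit handles $U$, and the second handles $L$ through (2). For $R$, convexity gives $F(s/M)/F(0)\ge1+(M-1)s/M\ge1+s/2$. So $(1+s/2)^{-2}$ dominates both rescaled integrands in the definition of $R$, and we may pass to the limit. $\square$

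### A.5 Proof of the Ceiling for General Rules

*Proof of Proposition 3.* Condition on the past. Let $y_1,y_2,\dots$ be the values of the candidates, which are independent with the finitely supported law $\mu$. Realize the $k$-th probe of candidate $j$ as $\mathbf 1\{\xi_{j,k}\le y_j\}$, with independent uniform variables $\xi_{j,k}$. Let $N_j$ be the number of probes of $j$, and let $j^*$ be the committed index. Put $P_j(y)=\mathbb P(j^*=j\mid y_j=y)$.

Fix $j$, and take $y\le z$ in the support of $\mu$. Run the rule once with $y_j=y$ and once with $y_j=z$, sharing all other randomness. The two runs agree until the first probe of $j$ with $\xi_{j,k}\in(y,z]$. Let $t_j(y,z)$ be the expected number of probes of $j$ up to and including that one, counting all probes of $j$ if it never occurs.

Each probe is chosen before its uniform variable is used, so the runs separate with probability $(z-y)\,t_j(y,z)$. Hence
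$$P_j(z)-P_j(y)\le(z-y)\,t_j(y,z).\tag{3}$$
All runs with $y_j\in[y,z]$ agree until this separation. Enlarging the interval can therefore only lower the count. So $t_j$ is nondecreasing in $y$ and nonincreasing in $z$. Also $t_j(y,y)=\mathbb E[N_j\mid y_j=y]$.

Let $A=(s,1]$ have mass $p=\mu(A)\in(0,1)$. Draw $Y\sim\mu(\cdot\mid A^c)$ and $Z\sim\mu(\cdot\mid A)$ independently. Harris's inequality states that a coordinatewise nondecreasing function and a coordinatewise nonincreasing function of independent real variables are nonpositively correlated. Apply it to the variables $(-Y,Z)$ and the two factors in (3). This gives
$$\mathbb E[P_j(Z)-P_j(Y)]\le\mathbb E[Z-Y]\;\mathbb E\,t_j(Y,Z).$$
By the monotonicity of $t_j$,
$$\mathbb E\,t_j(Y,Z)\le p\,\mathbb E\,t_j(Z,Z)+(1-p)\,\mathbb E\,t_j(Y,Y)=\mathbb EN_j .$$
We also have the two identities
$$p(1-p)\,\mathbb E[P_j(Z)-P_j(Y)]=\mathbb P(j^*=j,\ y_j\in A)-p\,\mathbb P(j^*=j),$$
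$$p(1-p)\,\mathbb E[Z-Y]=\int_A(y-u)\,\mu(dy)\ge0 .$$
Summing over $j$ and using $\sum_j\mathbb EN_j\le N$ yields
$$\mathbb P(\hat y\in A)\le\int_A\big(1+N(y-u)\big)\,\mu(dy).$$
On the support of $\mu$, a nondecreasing $V$ is a constant plus a nonnegative combination of such indicators $\mathbf 1_A$. The claim holds with equality for constants, so it holds for $V$. $\square$

*Proof of Theorem 2.* Let $\Phi(y)=e^{Ny-1}/N$ for $y\le1/N$, and $\Phi(y)=y$ for $y\ge1/N$. This function is positive, convex and differentiable. Moreover $U^*(y)=y/\Phi(y)$ is nondecreasing, with $U^*(0)=0$ and $U^*(1)=1$.

If $u\le1/N$, then $\Phi'(u)/\Phi(u)=N$, so Proposition 3 and Lemma 2 give $\mathbb E\,U^*(\hat y)\le U^*(u)$. If $u>1/N$, the same inequality holds because $U^*(u)=1$. Thus $U^*(v(X_i))$ is a supermartingale, and $\mathrm{Acc}\le U^*(h)$.

For sharpness, use the following rule on $\mathrm{AND}_I$. At a state of value $u$, with probability $\min(1,Nu)$, probe new candidates once each until a rollout succeeds, and commit to that candidate. Otherwise commit to an unprobed candidate. Each probe succeeds with probability $u$, so the expected number of probes is at most $N$.

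A candidate with a successful rollout is live. So the rule leaves the live states at step $i$ with probability $(1-\rho)(1-Nu_{i-1})^+$. Since $u_i-u_{i-1}=O(1/I)$, Lemma 3 shows that the accuracy tends to
$$\exp\Big(-\int_h^1\frac{(1-Nu)^+}u\,du\Big)=U^*(h).\qquad\square$$

### A.6 Proof of the Gain with Three Reward Values

*Proof of Proposition 4.* Let the $I$ tokens be independent. Each equals $*$ with probability $\varepsilon$, and is otherwise a fair bit. The reward is the first token other than $*$, or 2 if there is none. So reward 2 has reference probability $\varepsilon^I$. At $\lambda=0$, ETS weights each candidate by the number of its rollouts that attain the largest reward observed in that step.

Fix $I$ and let $\varepsilon\to0$. Consider a step before the last, with a prefix consisting only of $*$. With probability $2\varepsilon+O(\varepsilon^2)$, exactly one candidate is $*$, and both are $*$ with probability $\varepsilon^2$. In the first case, the two rollouts of the $*$ candidate are independent fair bits, up to an event of probability $O(\varepsilon)$.

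That candidate wins with probability $\frac34+\frac14\cdot\frac12=\frac78$ against the token 0. It wins with probability $\frac12\cdot\frac13+\frac14\cdot\frac12=\frac7{24}$ against the token 1. Thus ETS selects $*$ with probability
$$\big(\tfrac78+\tfrac7{24}\big)\varepsilon+O(\varepsilon^2)=\tfrac76\varepsilon+O(\varepsilon^2).$$
At the last step it selects $*$ with probability $2\varepsilon-\varepsilon^2$. The product of these $I$ probabilities, divided by $\varepsilon^I$, tends to $2\,(7/6)^{I-1}$. $\square$
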